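# How Large Can a Recoverable Minimum Spanning Set Be? Sharp Limits under Moment and Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Wang and Zhou (2025) estimate the minimum mean-variance spanning set (MSS) of a fixed number of assets. We determine how far recovery of the MSS extends under their conditions: geometric strong mixing, a bounded $r$th moment for each return, and a covariance matrix bounded away from singularity. Suppose that the MSS contains at most $k\ge2$ of the $d$ assets, and that $d$ is at most polynomial in the sample size $T$. For $r>4$, the smallest signal permitting exact recovery has order $k^{r/(r-2)}\log(ek)(k+\log d)/T$, provided this quantity is below a small constant. We also find the exact order for $2<r\le4$. For $r>4$, every fixed signal level permits uniformly consistent recovery if and only if $k=o((T/\log T)^{(r-2)/(2r-2)})$. The lower bounds come from explicit markets with rare, persistent crashes. Finally, without sparsity and up to a factor $\log^2T$, we find the power that error control over this class permits when returns are in fact independent and Gaussian.

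**Keywords**: Mean-variance efficiency, Minimax lower bound, Rare events, Spanning test, Strong mixing.

**JEL Codes**: C12, C14, C22, G11.

## 1 Introduction

A spanning test asks whether some assets can be discarded without changing the mean-variance frontier (Huberman and Kandel, 1987; Kan and Zhou, 2012). Liao, Wang and Zhou (2025), henceforth LWZ, turn this question into an estimation problem. They show that the smallest spanning subset, the MSS, is unique, and that it is identified by regressing each return on all the others. The squared violation of the two spanning restrictions in this regression is the asset's *signal*. With a fixed number of assets, geometric mixing and $r>4$ moments, their procedure recovers the MSS at a prescribed asymptotic confidence level once every nonzero signal dominates $1/T$.

LWZ leave open the cases in which the number $d$ of assets grows with $T$ or exceeds it. The Gaussian model suggests that much is possible. For independent Gaussian returns and $d\le T/2$, the usual $t$-tests with a Bonferroni correction need a signal of order at most $d\log d/T$. Almost $T$ assets can then be handled.

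Under the conditions of LWZ, no procedure comes close to this benchmark. Let $2\le k\le d\le T^B$ for a fixed $B$, where $k$ bounds the size of the MSS. For $r>4$, we prove that the necessary and sufficient signal has order
$$
\frac{k^{r/(r-2)}\log(ek)\,(k+\log d)}{T},
$$
as long as this expression is below a small constant. With a fixed signal, the MSS must therefore have fewer than about $T^{1/3}$ members when $r$ is near 4, and fewer than $T^{1/2}$ however large $r$ is. Redundant assets enter only through $\log d$. Our result for $2<r\le4$ shows that the condition $r>4$ cannot be relaxed: at $r=4$, the threshold $1/T$ becomes $\log T/T$ even for two assets.

The reason is that moment bounds on individual assets give weak control over the tails of portfolios. A shock common to $k$ assets is not diversified away, while their ordinary fluctuations are. A hedging residual can have similarly heavy tails, and its covariance with the efficient portfolio can then depend on a few crashes.

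These crashes matter even when none occurs. LWZ also guarantee, with no signal condition, that redundant assets are selected only with small probability. We show that any rule with this guarantee over the whole class needs a signal of order at least $d/T+d^3(\log T/T)^{2-4/r}$ in some independent Gaussian market. One such rule attains this order in all Gaussian markets of the class, up to a factor $\log^2T$. Both statements apply when the rate, including that factor, is small.

Our study is related to work on support recovery and on large portfolios. Wainwright (2009) and Gao and Aragam (2025) give lower bounds for variable selection with Gaussian designs. Fan, Weng and Zhou (2019) study minimax estimation of the squared Sharpe ratio with light tails, and Uematsu and Tanaka (2026) study screening for the assets of an efficient portfolio. Kuchibhotla, Rinaldo and Wasserman (2020) treat projection coefficients in growing dimension under moment bounds on all linear combinations of the regressors. These models exclude the markets constructed here. Entrywise robust covariance estimators (Avella-Medina et al., 2018) need only coordinatewise moments, but their entrywise error bounds lead to a factor $k^3$ in our problem. For $r>4$, the correct power is $(2r-2)/(r-2)<3$.

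Several of our tools are borrowed. Lower bounds based on rare events go back to Bahadur and Savage (1956); see also Devroye et al. (2016) and, in asset pricing, Rietz (1988). The logarithm at $r=4$ parallels the moment condition for the central limit theorem in Doukhan, Massart and Rio (1994). We use the covariance inequality and the coupling of Rio (1993, 1995). Our selection step adapts the Dantzig selector of Candès and Tao (2007) and its multi-stage version (Liu, Wonka and Ye, 2012).

Section 2 states the results, Section 3 constructs the least favorable markets, and Section 4 concludes. The Appendix contains the proofs, followed by the auxiliary lemmas.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm, and $|\cdot|_\infty$ for the largest absolute entry. For a random variable, $\|\xi\|_s\equiv(\mathrm E|\xi|^s)^{1/s}$. For a matrix $V$, $V_j$ is row $j$ and $V_J$ collects the rows in $J$. The unit vectors are $e_j$, and $\mathbf 1$ is a vector of ones. We fix $r>2$, $a\in(0,1)$, $B\ge1$, $p\in(0,1/2)$ and $K\ge(4+3\|N(0,1)\|_r)^r$. Positive constants $c,C,c_0,c_1,C_1,\dots$ depend only on these five numbers, and $c$ and $C$ may change between occurrences.

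## 2 Main Theory

Subsection 2.1 specifies the model. Subsection 2.2 gives the recovery threshold, and subsection 2.3 studies error control without a signal condition. Subsection 2.4 treats related sets of assets.

### 2.1 Identification Condition

We observe $R_1,\dots,R_T\in\mathbb R^d$, with $T\ge3$, mean $\mu$ and covariance matrix $\Sigma$. Let $\mathcal P_d$ be the class of laws satisfying the following condition.

**Assumption 1.** (i) $\{R_t\}$ is strictly stationary, and its strong mixing coefficient at lag $j$ is at most $Ka^j$; (ii) $\mathrm E|R_{i,t}|^r\le K$ for every $i$; (iii) $\lambda_{\min}(\Sigma)\ge1/K$.

For $r>4$, this is Assumption 1 of LWZ without the requirement that $d$ be fixed.

Let $\alpha_i$, $\beta_i$ and $\sigma_i^2$ be the intercept, slopes and residual variance in the population regression of return $i$ on the others. Put
$$
\delta_i\equiv\mathbf 1^\top\beta_i-1,\qquad F\equiv(\mu,\mathbf 1),\qquad W\equiv\Sigma^{-1}F .
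$$
The partitioned inverse formula and Lemma 1 of LWZ give
$$
W_i=(\alpha_i,-\delta_i)/\sigma_i^2,\qquad \mathrm{MSS}=\{i:\alpha_i^2+\delta_i^2>0\},\tag{2.1}
$$
where $1/K\le\sigma_i^2\le K$. Suppose that $|\mathrm{MSS}|\le k$. If $w$ and $f$ are corresponding columns of $W$ and $F$, then $\|w\|^2/K\le w^\top\Sigma w=w^\top f\le C\sqrt k\|w\|$. Hence
$$
\|w\|^2\le Ck,\qquad w^\top\Sigma w\le Ck,\qquad |w|_1\le Ck.\tag{2.2}
$$

**Definition 1.** The class $\mathcal P_d(k,\rho)$ consists of the laws in $\mathcal P_d$ with $|\mathrm{MSS}|\le k$ and $\min_{i\in\mathrm{MSS}}(\alpha_i^2+\delta_i^2)\ge\rho$. The minimax error is
$$
\mathcal R_T(d,k,\rho)\equiv\inf_{\hat S}\ \sup_{P\in\mathcal P_d(k,\rho)}P(\hat S\ne\mathrm{MSS}),
$$
where the infimum is over all estimators, including randomized ones.

### 2.2 Estimation of the Minimum Spanning Set

Let $L\equiv\log(ed)$. For $x\ge1$, define
$$
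\varepsilon(x)\equiv\begin{cases}k^{r/(r-2)}\log(ek)\,x/T,&r>4,\\[2pt] k^2\,(x\log T/T)^{2-4/r},&2<r\le4,\end{cases}
\qquad\qquad \psi\equiv k\,\varepsilon(1)+\varepsilon(L).
$$
We work in the range
$$
2\le k\le d\le T^B,\qquad \psi\le c_0,\tag{2.3}
$$
where $c_0\le1$ is sufficiently small. Since $\psi\ge1/T$, this also makes $T$ as large as needed.

**Theorem 1.** *Under (2.3), $\mathcal R_T(d,k,c\psi)>p$ for some $c>0$. This remains true if all assets are known to have the same mean $\bar\mu$, for any given $\bar\mu\in[0,1]$.*

The following procedure attains the bound. Its tuning depends on $k$ and on the five fixed constants.

**Algorithm: A Multi-Stage MSS Estimation Procedure**

Step **1**. For $x\in\{1,L\}$, put $M_x\equiv(T/(x\log T))^{1/r}$ and $b_x\equiv M_x^{2-r}$. Clip every return to $[-M_x,M_x]$. Let $\hat\mu^{(x)}$ and $\hat\Sigma^{(x)}$ be the sample mean and covariance matrix, with divisor $T$, of the clipped data.

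Step **2**. Put $\hat F\equiv(\hat\mu^{(1)},\mathbf 1)$. If $r>4$, put $\hat\Sigma\equiv\hat\Sigma^{(1)}$. Otherwise, let $\hat\Sigma_{jl}$ be the point closest to $\hat\Sigma^{(1)}_{jl}$ in the interval $\hat\Sigma^{(L)}_{jl}\pm C_1b_L$.

Step **3**. Put $\lambda\equiv C_2\sqrt\psi$, and start from $J=\varnothing$ and $n=k$.

Step **4**. Over $V\in\mathbb R^{d\times2}$, minimize $\sum_{j\notin J}\|V_j\|$ subject to
$$
\max_j\|(\hat\Sigma V-\hat F)_j\|\le\lambda,\qquad\|(\hat\Sigma V-\hat F)_J\|\le\lambda\sqrt{2n}.
$$
If the constraints are infeasible, return $J$.

Step **5**. Replace $J$ by $\{j:\|V_j\|>20K\lambda\}$ and $n$ by $n/2$. If $n<1$, return $J$. Otherwise, go to Step 4.

The algorithm solves at most $1+\log_2k$ convex programs.

**Theorem 2.** *Under (2.3), the following hold for suitable constants $C,C_1,C_2,C_3$, uniformly over $\mathcal P_d(k,C\psi)$.*

*(i) The algorithm returns the MSS with probability at least $1-p$.*

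*(ii) If $r>4$ and $k=d$, the same is true of $\{i:\hat\alpha_i^2+\hat\delta_i^2>C_3\psi\}$, where $\hat\alpha_i$ and $\hat\delta_i$ are the least squares estimators.*

Thus $\psi$ is the exact order of the required signal, including its logarithms. Without sparsity and for $r>4$, thresholding the coefficients that LWZ use is already rate optimal.

**Corollary 1.** *Let $\gamma\equiv(r-2)/(2r-2)$ if $r>4$, and $\gamma\equiv(2r-4)/(3r)$ if $2<r\le4$. Along any sequence with $2\le k\le d\le T^B$ and $T\to\infty$,*
$$
\mathcal R_T(d,k,\rho)\to0\ \text{ for every fixed }\rho>0\quad\Longleftrightarrow\quad k=o\big((T/\log T)^\gamma\big).
$$

For fixed $d$, the order of $\psi$ is $1/T$ when $r>4$ and $(\log T/T)^{2-4/r}$ when $2<r\le4$. The signal rate of LWZ is therefore optimal, and no estimator achieves it uniformly with only four moments.

LWZ state their signal condition in terms of $\alpha_i^2+\delta_i^2/(d-1)$. All our theorems also hold for this measure. It is smaller than ours, so the upper bounds apply. For the lower bounds, take $\bar\mu=1$, which gives $\alpha_i=-\delta_i$.

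### 2.3 Inference without a Signal Condition

Call a rule $\hat S$ *valid* if $P(\hat S\subseteq\mathrm{MSS})\ge1-p$ for every $P\in\mathcal P_d$. This is the uniform version of the guarantee in Lemma A6 of LWZ. A valid rule may adapt its critical values to the data, so it can beat the worst-case rate when returns are well behaved. The next theorem measures the possible gain. Let
$$
\varphi\equiv\frac dT+d^3\Big(\frac{\log T}{T}\Big)^{2-4/r}.
$$

**Theorem 3.** *Suppose that $d\ge2$ and $\varphi\log^2T\le c_0$.*

*(i) There is an i.i.d. Gaussian law in $\mathcal P_d(d,c\varphi)$ under which every valid rule returns the MSS with probability at most $\min\{2p,1/2\}$.*

*(ii) There is a valid rule that returns the MSS with probability at least $1-p$ under every i.i.d. Gaussian law in $\mathcal P_d(d,C\varphi\log^2T)$.*

At a fixed signal level, valid rules can thus handle Gaussian markets with about $T^{(2r-4)/(3r)}$ assets, ignoring logarithms. At $r=6$, for example, the critical number of assets is about $T^{2/5}$ in the worst case and about $T^{4/9}$ for a valid rule facing Gaussian data. It is about $T$ if returns are known to be i.i.d. Gaussian.

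### 2.4 Other Applications

LWZ also consider the supports TAN and GMV of the tangency and global minimum variance portfolios, and the set $\mathrm{TAN}^+\equiv\{i:\alpha_i>0\}$. In the markets that prove Theorem 1, all three equal the MSS when $\bar\mu=1$. The lower bound therefore applies to each of them. The proof of Theorem 2(i) works unchanged with one column of $F$. This gives the matching upper bounds for TAN and GMV, with signals $\alpha_i^2$ and $\delta_i^2$, respectively.

## 3 The Least Favorable Markets

### 3.1 The Setting

Put $m\equiv k-1$, and call assets $1,\dots,m$ the *core*. Choose $\pi\in(0,1/2]$ and $\theta,\tau\in[0,1/8]$, and define
$$
\kappa\equiv\pi^{1/2-1/r},\qquad \ell\equiv1+\Big\lfloor\frac{\log(1/\pi)}{\log(1/a)}\Big\rfloor .
$$
We require that $m\kappa^2\le1$.

A crash starts at each date independently with probability $\nu$, where $1-(1-\nu)^\ell=\pi$. Let $D_t=\pi^{-1/2}$ if a crash started in $\{t-\ell+1,\dots,t\}$, and let $D_t=0$ otherwise. Then
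$$
\mathrm ED_t^2=1,\qquad\mathrm E(\kappa D_t)^r=1.
$$

Each start carries an independent vector of signs $(g,h,z_0,z_{k+1},\dots,z_d)$. At date $t$ we use the signs of the latest start. Relative to the uniform distribution, the signs have density
$$
1\ \text{ under }P_0,\qquad1+\theta gh\ \text{ under }P_k,\qquad1-\theta g(z_0+z_j)\ \text{ under }P_j,\ j>k.
$$

At each date, also draw fresh independent standard normals $\zeta_0,\dots,\zeta_d$, and write $\zeta\equiv(\zeta_1,\dots,\zeta_m)^\top$. Fix $s\in\{-1,0,1\}^m$ with zero sum and at most one zero entry. Suppressing the date, define the core returns and two portfolios of them by
$$
R^{c}\equiv\zeta+\kappa D(g\mathbf 1+hs),\qquad G\equiv\mathbf 1^\top R^c/\sqrt m,\qquad U\equiv s^\top R^c/\sqrt m .
$$
The remaining returns are
$$
\begin{aligned}
R_k&\equiv G/\sqrt m+U+X_k,&X_k&\equiv\zeta_k+\kappa^2\sqrt m\,s^\top\zeta+\tau\mathbf 1^\top\zeta/\sqrt m-\kappa\sqrt m\,Dh,\\
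R_j&\equiv G/\sqrt m+X_j,&X_j&\equiv\zeta_0+\zeta_j+\kappa D(z_0+z_j),\qquad j>k.
\end{aligned}
$$
Finally, add $\bar\mu$ to every return.

The large jumps in $U$ and $X_k$ cancel in $R_k$. Asset $k$ therefore has a bounded $r$th moment, although its hedging residual $X_k$ jumps as much as the diversified portfolio $G$.

### 3.2 Properties of the Markets

**Lemma 1.** *(i) Each of $P_0,P_k,\dots,P_d$ belongs to $\mathcal P_d$, with $\lambda_{\min}(\Sigma)\ge1/20$. So does the i.i.d. Gaussian law $\Phi_\tau$ obtained by setting $D_t\equiv0$.*

*(ii) Let $\tau=0$ and $\theta>0$. The MSS is the core under $P_0$, and the core together with asset $j$ under $P_j$, $j\ge k$. In every case, $\Sigma^{-1}\mathbf 1\ge0$ and $\delta_i^2\ge c$ on the core. Moreover,*
$$
\delta_k^2\ge cm^3\kappa^4\theta^2\ \text{ under }P_k,\qquad\delta_j^2\ge cm^2\kappa^4\theta^2\ \text{ under }P_j,\ j>k.
$$

*(iii) If $\tau=m\kappa^2\theta$, then $k\notin\mathrm{MSS}$ under $P_k$.*

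*(iv) If $\ell\le T$, the laws of the sample satisfy, for $j\ge k$,*
$$
\mathrm{KL}(P_j,P_0)\le8T\pi\theta^2/\ell,\qquad\mathrm{TV}(P_j,\Phi_\tau)\le4T\pi/\ell .
$$

For fixed $d$, these markets also satisfy the nondegeneracy condition on long-run variances in Assumption 2(i) of LWZ. Indeed, given the crashes and the paths of the other assets, the returns of asset $i$ are independent over time with variance at least $1/20$.

## 4 Conclusion

We have found the exact order of the signal needed to recover the MSS under Assumption 1, for every $r>2$ and throughout the range (2.3). The number of assets may be any fixed power of the sample size. At a fixed signal level, however, the size of the MSS is limited by a power of $T$ below one half.

Some questions remain. We do not show that the bootstrap of LWZ keeps its exact asymptotic level as $d$ grows, and our procedures use the constants that define the model. The bounds in Theorem 3 differ by $\log^2T$, and we make no claim that its rule can be computed efficiently.

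# Appendix

## A.1 Proofs of the Main Results

**Proof of Lemma 1.** (i) The process is stationary, and its past and future are independent at lags $j\ge\ell$. For $1\le j<\ell$, recompute all returns after date 0 while ignoring crashes that started at or before date 0. The recomputed future is independent of the past, and it differs from the actual future with probability at most $\pi$. The mixing coefficient is therefore at most $\pi\le a^{\ell-1}\le a^j$.

Each return is $\bar\mu$, plus a centered normal variable with variance at most 9, plus a centered jump bounded by $3\kappa D$. For asset $k$, this uses $|\|s\|^2-m|\le1$. The moment bound follows.

For a weight vector $x=(x^c,x_k,\dots,x_d)$, put $\bar x\equiv\sum_{j>k}x_j$ and
$$
y\equiv x^c+(x_k+\bar x)\mathbf 1/m+x_k\{(1+m\kappa^2)s+\tau\mathbf 1\}/\sqrt m .
$$
The Gaussian part of $x^\top R$ is independent of the jumps and has variance $\|y\|^2+\bar x^2+\sum_{j\ge k}x_j^2$. Since $\|x^c\|\le\|y\|+4|x_k|+|\bar x|$, this variance is at least $\|x\|^2/20$.

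(ii) The returns on zero-cost portfolios are spanned by three groups: the core contrasts $x^\top R^c$ with $\mathbf 1^\top x=0$; the variable $X_k$; and the variables $X_j$, $j>k$. None involves $g$, and the other signs are jointly uniform under every hypothesis. The groups are mutually uncorrelated. The only case requiring calculation is
$$
\mathrm{Cov}(X_k,x^\top R^c)=\kappa^2\sqrt m\,s^\top x-\kappa^2\sqrt m\,s^\top x=0.
$$

Let $\Pi$ be $G$ minus its projection on the zero-cost returns, and let $x^*$ be its weight vector. Then $\mathbf 1^\top x^*=\sqrt m$, and $\Sigma x^*$ is proportional to $\mathbf 1$. Hence
$$
\Sigma^{-1}\mathbf 1=\sqrt m\,x^*/\mathrm{Var}(\Pi),\qquad\mathrm{Var}(\Pi)\le\mathrm{Var}(G)=1+m\kappa^2\le2.\tag{A.1}
$$
Because $\mu=\bar\mu\mathbf 1$, the MSS is the support of $x^*$. Under $P_0$, we have $\Pi=G$.

Under $P_k$, put $\eta\equiv m\kappa^2\theta\le1/8$. For a core contrast,
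$$
\mathrm{Cov}(G,x^\top R^c)=\frac{\eta\,s^\top x}{\sqrt m},\qquad\mathrm{Cov}(U,x^\top R^c)=\frac{(1+\kappa^2\|s\|^2)\,s^\top x}{\sqrt m}.
$$
Also, $\mathrm{Cov}(G,X_k)=\tau-\eta$, and $\mathrm{Cov}(G,X_j)=0$ for $j>k$. Thus
$$
\Pi=G-\frac{\eta}{1+\kappa^2\|s\|^2}\,U+\frac{\eta-\tau}{\mathrm{Var}(X_k)}\,X_k.\tag{A.2}
$$
When $\tau=0$, we have $1\le\mathrm{Var}(X_k)\le3$. Substituting $X_k=R_k-G/\sqrt m-U$ shows that $x^*_k\ge\eta/3$, that each core weight is at least $(1-3\eta)/\sqrt m$, and that all other weights vanish.

Under $P_j$ with $j>k$, the variable $G$ is uncorrelated with the first two groups. For $l>k$,
$$
\mathrm{Cov}(G,X_l)=-\sqrt m\kappa^2\theta\,(1+1\{l=j\}),\qquad\mathrm{Cov}(X_j,X_l)=(1+\kappa^2)(1+1\{l=j\}).
$$
Hence $\Pi=G+\sqrt m\kappa^2\theta(1+\kappa^2)^{-1}X_j$. It follows that $x_j^*\ge\sqrt m\kappa^2\theta/2$, that each core weight is at least $1/(2\sqrt m)$, and that all other weights vanish. The claims now follow from (A.1), (2.1) and $\sigma_i^2\ge1/20$.

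(iii) This is immediate from (A.2).

(iv) We have $\nu\le-\log(1-\pi)/\ell\le2\pi/\ell$. Only starts at $T+\ell-1\le2T$ dates can affect the sample, so their expected number is at most $4T\pi/\ell$. If there is none, the sample coincides with that of $\Phi_\tau$. This proves the total variation bound.

The start dates and normal variables have the same law under all hypotheses. Each vector of signs contributes a Kullback–Leibler divergence no larger than its $\chi^2$ divergence, which is at most $2\theta^2$. The chain rule and the data processing inequality give the other bound. *Q.E.D.*

**Proof of Theorem 1.** For $x\in\{1,L\}$ and a small constant $c_1$, take $\tau=0$ and
$$
\pi\equiv\begin{cases}k^{-r/(r-2)},&r>4,\\ x\log T/T,&r\le4,\end{cases}\qquad\theta^2\equiv c_1\frac{x\log(1/\pi)}{T\pi}.
$$
If $r>4$, then $k\kappa^2=1$ and $\theta^2\le2c_1\varepsilon(x)\le2c_1$. If $r\le4$, then $k^2\kappa^4=\varepsilon(x)\le1$ and $T^{-1}\le\pi\le T^{-1/2}$, so $c_1/2\le\theta^2\le c_1$. In both cases, the parameters are admissible, $\ell\le T$, and
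$$
k^2\kappa^4\theta^2\ge c\,c_1\varepsilon(x),\qquad\mathrm{KL}(P_j,P_0)\le8c_1x\log(1/a).\tag{A.3}
$$
The second inequality uses Lemma 1(iv).

First take $x=1$. By Lemma 1(ii) and $m\ge k/2$, the laws $P_0$ and $P_k$ belong to $\mathcal P_d(k,c\,c_1k\varepsilon(1))$ and have different spanning sets. By Pinsker's inequality, every estimator errs under one of them with probability at least
$$
\tfrac12\Big(1-\sqrt{4c_1\log(1/a)}\Big).
$$
This exceeds $p$ for small $c_1$, which proves the theorem when $\varepsilon(L)\le5k\varepsilon(1)$.

Otherwise, $\varepsilon(L)\le L\varepsilon(1)$ implies $L>5k\ge10$, and hence $\log(d-k)\ge L/3$. Take $x=L$. The laws $P_{k+1},\dots,P_d$ belong to $\mathcal P_d(k,c\,c_1\varepsilon(L))$ and have distinct spanning sets. For small $c_1$, their divergences from $P_0$ are at most $L/12$. By Fano's inequality, the maximal error is at least
$$
1-\frac{L/12+\log2}{L/3}>\frac12 .
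$$
Since $\psi\le2\varepsilon(L)$ in this case, the proof is complete. *Q.E.D.*

The upper bounds share the following notation. Let $Y_t$ be $R_t$ clipped at a level $M\ge1$, and put
$$
\tilde Y_t\equiv Y_t-\mathrm EY_t,\qquad\bar y\equiv T^{-1}\sum_t\tilde Y_t,\qquad A\equiv T^{-1}\sum_t\tilde Y_t\tilde Y_t^\top-\mathrm{Var}(Y_t).
$$
The sample covariance matrix and mean of the clipped data have errors
$$
A-\bar y\bar y^\top+\{\mathrm{Var}(Y_t)-\Sigma\}\qquad\text{and}\qquad\bar y+(\mathrm EY_t-\mu),\tag{A.4}
$$
respectively. Hölder's inequality and $P(|R_{j,t}|>M)\le KM^{-r}$ give
$$
|\mathrm{Var}(Y_t)-\Sigma|_\infty+|\mathrm EY_t-\mu|_\infty+\max_j\mathrm E(R_{j,t}-Y_{j,t})^2\le CM^{2-r}.\tag{A.5}
$$
For a function $\xi_t$ of $R_t$, write $v(\xi)\equiv\sum_{j\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_j)|$. Its sample mean $\bar\xi$ has variance at most $v(\xi)/T$.

**Proof of Theorem 2.** (i) Let $S\equiv\mathrm{MSS}$ and $Z\equiv\hat\Sigma W-\hat F$. We show that, with probability at least $1-p$,
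$$
|\hat\Sigma-\Sigma|_\infty\le\frac1{24Kk},\qquad\|Z_S\|^2\le Ck\varepsilon(1),\qquad\max_j\|Z_j\|^2\le C\varepsilon(L).\tag{A.6}
$$
Lemma A3 and (2.1) then prove the claim. We apply Lemma A2 to at most $3d^2$ variables and work on the event that all these bounds hold. Note that $L\le C\log T$ and $M_x^2\,x\log T/T=b_x$.

At either clipping level, Lemma A1(i) gives $v(\tilde Y_j)\le C$. Since $M_x\le T^{1/r}$ and $r>2$, Lemma A2 gives $|\bar y|_\infty^2\le CL/T\le Cb_1$. Indicating the clipping level by a superscript, we obtain from (A.4) and (A.5) that
$$
|\hat\Sigma^{(x)}-\Sigma-A^{(x)}|_\infty\le Cb_x,\qquad|\hat\mu^{(1)}-\mu-\bar y^{(1)}|_\infty\le Cb_1.\tag{A.7}
$$
Fix a column $w$ of $W$, and let $z$ be the corresponding column of $Z$.

*Case $r\le4$.* Here $\varepsilon(x)=k^2b_x^2$ and $L/T\le Cb_1^2$. Since $\mathrm E(\tilde Y_j\tilde Y_l)^2\le CM_x^{4-r}$, Lemma A1(ii) gives
$$
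v(\tilde Y_j\tilde Y_l)\le CM_x^{4-r}\log T=CTb_x^2/x .
$$
Thus $\|A^{(1)}_{jl}\|_2\le Cb_1$, and Lemma A2 gives $|A^{(L)}|_\infty\le Cb_L$. For large $C_1$, each interval in Step 2 therefore contains $\Sigma_{jl}$. Projection onto that interval cannot increase the error, so
$$
|\hat\Sigma_{jl}-\Sigma_{jl}|\le\min\{2C_1b_L,\ |A^{(1)}_{jl}|+Cb_1\}.
$$
The first bound in (A.6) follows because $kb_L\le\sqrt{c_0}$. The third follows from $|w|_1\le Ck$. Finally,
$$
|z_j|\le\sum_l|w_l||A^{(1)}_{jl}|+Ckb_1 .
$$
The right side has second moment at most $C\varepsilon(1)$. Summing over $j\in S$ and applying Markov's inequality gives the second bound.

*Case $r>4$.* Only the level $M_1$ is used. Put $\pi\equiv k^{-r/(r-2)}$. From $k\varepsilon(1)\le1$, we get $k^2\le T^{(r-2)/(r-1)}$ and $T\pi\ge T^{1/3}$. Since $\varepsilon(1)\ge k^2\pi^{1-4/r}/T$,
$$
(kLb_1)^2/\varepsilon(1)\le C(\log T)^4(T\pi)^{4/r-1}\le C.\tag{A.8}
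$$
Lemma A1(i) gives $v(\tilde Y_j\tilde Y_l)\le C$. By Lemma A2 and (A.7),
$$
k|\hat\Sigma-\Sigma|_\infty\le Ck\sqrt{L/T}+CkLb_1 .
$$
Both terms are small when $c_0$ is small. This proves the first bound in (A.6).

For the other bounds, we treat the portfolio $w^\top\tilde Y$ as a single variable. By (2.2), (A.5) and (A.8),
$$
\|w^\top\tilde Y\|_2\le C\sqrt k+Ck\sqrt{b_1}\le C\sqrt k,\qquad\|w^\top\tilde Y\|_r\le Ck.
$$
The product $\xi=\tilde Y_j\,w^\top\tilde Y$ is bounded by $CkM_1^2$, and Lemma A1(iii) gives $v(\xi)\le CT\varepsilon(1)$. Consequently,
$$
\mathrm E(Aw)_j^2\le C\varepsilon(1),\qquad|Aw|_\infty\le C\sqrt{\varepsilon(L)}+CkLb_1\le C\sqrt{\varepsilon(L)}.
$$
By (A.7), $|z_j|\le|(Aw)_j|+|\bar y_j|+Ckb_1$. The third bound follows. The second follows from Markov's inequality, (A.8) and $\mathrm E\bar y_j^2\le C/T$.

(ii) Now let $\hat\Sigma$ and $\hat F$ be the unclipped sample moments, so that (A.4) has no bias terms. Lemma A1 and (2.2) give
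$$
\mathrm E\|A\|^2\le\frac{Cd^2}T,\quad\mathrm E\|\bar y\|^2\le\frac{Cd}T,\quad\mathrm E\|Aw\|^2\le Cd\,\varepsilon(1),\quad\mathrm E(w^\top\bar y)^2\le C\varepsilon(1).
$$
Also $d^2/T\le\psi\le c_0$. By Markov's inequality, with probability at least $1-p$ we have $\|\hat\Sigma-\Sigma\|\le1/(2K)$ and $\|\hat\Sigma W-\hat F\|^2\le C\psi$. On this event, $\hat W\equiv\hat\Sigma^{-1}\hat F$ satisfies $\|\hat W-W\|^2\le C\psi$. The sample version of (2.1) is $(\hat\alpha_i,-\hat\delta_i)=\hat\sigma_i^2\hat W_i$, with $1/(2K)\le\hat\sigma_i^2\le2K$. Thresholding therefore recovers the MSS. *Q.E.D.*

**Proof of Corollary 1.** The expression $\psi$ increases with $k$. At $k_u\equiv\lfloor u(T/\log T)^\gamma\rfloor$, with $u>0$ fixed, it converges to $\gamma u^{1/\gamma}$ if $r>4$ and to $u^3$ otherwise.

If $k=o((T/\log T)^\gamma)$, then $\psi\to0$. For every fixed $p$ and $\rho$, Theorem 2 eventually applies, so $\mathcal R_T\to0$. Otherwise, $k\ge k_u$ along a subsequence for some small $u$. Theorem 1, applied with $k_u$ in place of $k$, then gives a fixed $\rho>0$ with $\mathcal R_T(d,k,\rho)>p$ far enough along that subsequence. *Q.E.D.*

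**Proof of Theorem 3.** (i) Use Section 3 with $k=d$. Under $\Phi_\tau$, the core has identity covariance matrix. Asset $d$ has residual variance one and slope vector
$$
\beta=(1/m+\tau/\sqrt m)\mathbf 1+(1+m\kappa^2)s/\sqrt m .
$$
Hence $\delta_d=\tau\sqrt m$. The core entries of $\Sigma^{-1}\mathbf 1$ are those of $\mathbf 1+\delta_d\beta$, which are at least $1-4\tau\ge1/2$. Thus, for $\tau>0$, every asset is in the MSS, with $\delta_i^2\ge\min\{c,m\tau^2\}$.

Suppose first that the second term of $\varphi$ is the larger. Take $\pi=c_1\log T/T$, $\theta=1/8$ and $\tau=m\kappa^2\theta$. These are admissible because $\varphi\le1$, and $m\tau^2=m^3\pi^{2-4/r}/64$ has order $\varphi$. By Lemma 1(iii), asset $d$ is redundant under $P_d$. A valid rule therefore selects it under $P_d$ with probability at most $p$. Since $c\log T\le\ell\le T$, Lemma 1(iv) gives $\mathrm{TV}(P_d,\Phi_\tau)\le Cc_1$. For small $c_1$, the rule selects asset $d$ under $\Phi_\tau$ with probability at most $\min\{2p,1/2\}$.

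If the first term is the larger, keep the same $\kappa$ and compare $\Phi_0$ with $\Phi_\tau$ for $\tau^2=c_1/T$. Asset $d$ is redundant under $\Phi_0$, and $\mathrm{KL}(\Phi_\tau,\Phi_0)=T\tau^2/2$. Pinsker's inequality gives the same conclusion.

(ii) Write $\Lambda\equiv\log T$, $M\equiv M_1$ and $b\equiv b_1=M^2\Lambda/T$. Then $\varphi=d/T+d^3b^2$, and the hypothesis gives $d\le T$ and $\Lambda db\le1$. Let $\hat\Sigma$, $\hat\mu$ and $\hat F$ be computed from the data clipped at $M$. Let $\mathcal G$ be the observable event that $\lambda_{\min}(\hat\Sigma)\ge1/(2K)$ and
$$
T^{-1}\sum_t\{x^\top(Y_t-\hat\mu)\}^4\le C_4(1+d^2/T)(x^\top\hat\Sigma x)^2\quad\text{for all }x\in\mathbb R^d .
$$
Outside $\mathcal G$, the rule returns $\varnothing$. On $\mathcal G$, it returns $\{i:\|\hat W_i\|>C_5\Lambda\sqrt\varphi\}$, where $\hat W\equiv\hat\Sigma^{-1}\hat F$. It suffices to establish two facts.

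(a) Under every i.i.d. Gaussian law in $\mathcal P_d$, we have $P(\mathcal G)\ge1-p/2$.

(b) Under every law in $\mathcal P_d$, outside an event of probability $p/2$, the event $\mathcal G$ implies $\max_i\|\hat W_i-W_i\|\le C_5\Lambda\sqrt\varphi$.

For (a), the Gaussian tail bound shows that no return is clipped with probability tending to one as $T\to\infty$. Let $N$ be a $T\times d$ standard Gaussian matrix. The standard singular value bound and Chevet's inequality (Vershynin, 2018, Chapters 4 and 8) give
$$
P\big(s_{\min}(N)<\sqrt T-C(\sqrt d+u)\big)\le2e^{-u^2},\qquad\mathrm E\max_{\|x\|=1}\Big(\sum_t(Nx)_t^4\Big)^{1/4}\le C(T^{1/4}+\sqrt d).
$$
Since $d/T$ is small, the first bound, with $T-1$ rows to account for centering, gives $\hat\Sigma\succeq\Sigma/2$ with probability tending to one. Centering a vector at most doubles its $\ell_4$ norm. The second bound and Markov's inequality then prove (a) for large $C_4$.

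For (b), let $\xi_t$ be a function of $R_t$ with $|\xi_t|\le\Xi$. Apply Lemmas A1(ii) and A2 to both $\xi$ and $\xi^2$, using $\mathrm E\xi^4\le\Xi^2\mathrm E\xi^2$. Outside an event of probability $p/(50d^2)$,
$$
|\bar\xi-\mathrm E\xi|\le C\Lambda\Big(\sqrt{\mathrm E\xi^2/T}+\frac{\Xi\Lambda}T\Big),\qquad\big|\overline{\xi^2}-\mathrm E\xi^2\big|\le\frac{\mathrm E\xi^2}2+\frac{C\Xi^2\Lambda^2}T.\tag{A.9}
$$
By the second inequality, the first remains true with $\overline{\xi^2}$ in place of $\mathrm E\xi^2$. We use (A.9) for fewer than $25d^2$ variables.

Let $\mathcal X$ consist of the columns of $\Sigma^{-1}$ and of $W/\sqrt d$. Every $x\in\mathcal X$ satisfies $\|x\|\le C$ and $x^\top\Sigma x\le C$. Hence $|x^\top\tilde Y|\le C\sqrt dM$ and, by (A.5), $\mathrm E(x^\top\tilde Y)^2\le C$. These bounds also hold for $x=e_j$. For all these vectors, (A.9) and $\Lambda db\le1$ give
$$
|x^\top\bar y|\le C\Lambda/\sqrt T,\qquad x^\top\hat\Sigma x+(x^\top\bar y)^2=T^{-1}\sum_t(x^\top\tilde Y_t)^2\le C.
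$$
On $\mathcal G$, it follows that $T^{-1}\sum_t(x^\top\tilde Y_t)^4\le C(1+d^2/T)$.

Put $\omega\equiv\Lambda(T^{-1/2}+db)\le2$, and let $x,y\in\mathcal X$. Apply the sample version of (A.9) to $\xi=(x^\top\tilde Y)(y^\top\tilde Y)$, with $\Xi=CdM^2$. Together with (A.4) and (A.5), it gives
$$
|x^\top(\hat\Sigma-\Sigma)y|\le C\omega.\tag{A.10}
$$
Next apply (A.9) to $\xi=\tilde Y_j\,y^\top\tilde Y$, for which $\mathrm E\xi^2\le CM^2$ and $\Xi=C\sqrt dM^2$. In the same way,
$$
|e_j^\top(\hat\Sigma-\Sigma)y|\le C(\sqrt{\Lambda b}+\Lambda\sqrt d\,b)\le C\sqrt{\Lambda b},\qquad\text{so}\qquad\|(\hat\Sigma-\Sigma)y\|^2\le C\omega.\tag{A.11}
$$
Moreover, $\|\hat\mu-\mu\|/\sqrt d\le C\omega$.

Let $w$, $\hat w$ and $\hat f$ be corresponding columns of $W$, $\hat W$ and $\hat F$. Put $u\equiv(\hat\Sigma w-\hat f)/\sqrt d$ and $x\equiv\Sigma^{-1}e_i$. By (A.10) and (A.11), $|x^\top u|\le C\omega$ and $\|u\|^2\le C\omega$. Therefore, on $\mathcal G$,
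$$
\frac{|w_i-\hat w_i|}{\sqrt d}=\big|x^\top u-x^\top(\hat\Sigma-\Sigma)\hat\Sigma^{-1}u\big|\le C\omega .
$$
Since $d\omega^2\le2\Lambda^2\varphi$, this proves (b). *Q.E.D.*

## A.2 Auxiliary Lemmas

Assumption 1 holds throughout this section, and $\xi_t,\xi'_t,\xi''_t$ denote fixed functions of $R_t$.

**Lemma A1.** *(i) If $\|\xi\|_r\le C$, or if $r>4$ and $\|\xi\|_{r/2}\le C$, then $v(\xi)\le C$.*

*(ii) If $|\xi|\le\Xi$, then $v(\xi)\le C(\mathrm E\xi^2\log T+\Xi^2/T)$.*

*(iii) If $r>4$, $\|\xi'\|_r\le C$, $\|\xi''\|_2\le C\sqrt k$ and $\|\xi''\|_r\le Ck$, then $v(\xi'\xi'')\le Ck^{r/(r-2)}\log(ek)$.*

**Proof.** Let $Q_\xi(u)\equiv\inf\{y\ge0:P(|\xi|>y)\le u\}$. The inequality of Rio (1993) states that
$$
|\mathrm{Cov}(\xi_0,\xi_j)|\le2\int_0^{2\alpha}Q_\xi(u)^2\,du,
$$
where $\alpha$ is the mixing coefficient at lag $j$. At most $C\log(e/u)$ lags have $2\alpha>u$. Hence
$$
v(\xi)\le C\int_0^1\log(e/u)\,Q_\xi(u)^2\,du .
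$$
Part (i) follows from $Q_\xi(u)\le\|\xi\|_su^{-1/s}$. For (ii), bound the covariances at lags up to $C\log T$ by $\mathrm E\xi^2$, and the others by $4\Xi^2Ka^{|j|}$.

For (iii), we have
$$
Q_{\xi'\xi''}(u)^2\le Q_{\xi'}(u/2)^2\,Q_{\xi''}(u/2)^2\le Cu^{-2/r}\min\{k/u,\ k^2u^{-2/r}\}.
$$
Splitting the integral at $\pi=k^{-r/(r-2)}$ bounds it by
$$
C\big(k^2\pi^{1-4/r}+k\pi^{-2/r}\big)\log(e/\pi).
$$
Both terms in parentheses equal $k^{r/(r-2)}$. *Q.E.D.*

**Lemma A2.** *If $|\xi|\le\Xi$ and $d\le T^B$, then with probability at least $1-p/(100d^2)$,*
$$
|\bar\xi-\mathrm E\xi|\le C\Big(\sqrt{v(\xi)L/T}+\Xi L\log T/T\Big).
$$

**Proof.** This is the coupling argument of Rio (1995). Divide the sample into consecutive blocks of length $q\equiv\lceil C_6\log T\rceil$, the last possibly shorter. Treat the odd and the even blocks separately.

Let $\mathsf F$ be the distribution function of a block sum. Let $\mathsf F'$ be its conditional distribution function given the earlier blocks of the same parity and any auxiliary randomness already used. The mixing bound gives $\mathrm E|\mathsf F'(y)-\mathsf F(y)|\le2Ka^q$ for every $y$. The randomized conditional quantile transform produces a copy of the block sum that is independent of this past. Its expected distance from the original is
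$$
\int_{-q\Xi}^{q\Xi}\mathrm E|\mathsf F'(y)-\mathsf F(y)|\,dy\le4q\Xi Ka^q .
$$
By Markov's inequality, the total replacement error exceeds $q\Xi$ with probability at most $4TKa^q$. For large $C_6$, this is at most $p/(200d^2)$.

Within each parity, the copies are independent and bounded by $q\Xi$, and their variances sum to at most $Tv(\xi)$. By Bernstein's inequality, their centered sum has absolute value at most $C(\sqrt{Tv(\xi)L}+q\Xi L)$, except with probability $p/(400d^2)$. Adding the three bounds proves the lemma. *Q.E.D.*

**Lemma A3.** *Let $S=\mathrm{MSS}$, $|S|\le k$ and $Z=\hat\Sigma W-\hat F$. Suppose that*
$$
|\hat\Sigma-\Sigma|_\infty\le\frac1{24Kk},\qquad\|Z_S\|\le\lambda,\qquad\max_j\|Z_j\|\le\lambda,\qquad\min_{j\in S}\|W_j\|\ge40K\lambda .
$$
*Then Steps 3–5 return $S$.*

**Proof.** We show that $|J\triangle S|\le n$ throughout. This holds initially. Suppose that it holds at the start of Step 4, where $1\le n\le k$. Then $\|Z_J\|^2\le\lambda^2+n\lambda^2\le2n\lambda^2$, so $W$ is feasible.

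Put $H\equiv V-W$. Optimality of $V$ gives $\sum_{j\notin J\cup S}\|H_j\|\le\sum_{j\in S\setminus J}\|H_j\|$. Since $|S\setminus J|\le n$ and $|J|\le2k$,
$$
\sum_{j\notin J}\|H_j\|\le2\sqrt n\,\|H\|,\qquad\Big(\sum_j\|H_j\|\Big)^2\le12k\|H\|^2 .
$$
The second inequality and the entrywise bound give $\mathrm{tr}(H^\top\hat\Sigma H)\ge\|H\|^2/(2K)$. The first inequality and the feasibility of $V$ and $W$ give
$$
\mathrm{tr}(H^\top\hat\Sigma H)\le2\lambda\sqrt{2n}\,\|H\|+4\lambda\sqrt n\,\|H\|\le7\lambda\sqrt n\,\|H\|.
$$
Thus $\|H\|\le14K\lambda\sqrt n$. Every asset misclassified in Step 5 has $\|H_j\|\ge20K\lambda$, so there are at most $196n/400<n/2$ such assets. The claim is therefore preserved, and $J=S$ once $n<1$. *Q.E.D.*
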